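# Perfect Density Models Cannot All Fail, and No Representation Guarantees That They All Succeed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Lan and Dinh showed that a change of representation lets a perfect density model produce any anomaly score. In practice, however, one representation serves many datasets. In this paper, we ask how much of this freedom remains when $k$ perfect models share a representation. We characterize, up to closure, the tables of ROC curves and of AUROCs that density scoring can produce. The AUROC tables are those that dominate the winning probabilities of independent dice. In particular, the two AUROCs of a pair of datasets always sum to at least one. We then exhibit a finite family of distributions, each with a nearly perfect detector, for which every representation leaves some model at chance level. Finally, we determine the cost of sharing: the best representation multiplies false alarm and miss rates by factors $a$ and $b$ with $ab\approx k/4$, and the constant $1/4$ cannot be improved.

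## 1. Introduction

A common way to flag unusual inputs is to fit a density model and reject the points where it is small [2]. This procedure can go badly wrong. Models trained on CIFAR-10 assign higher density to SVHN than to their own data [3].

Le Lan and Dinh [1] showed that such failures need not come from estimation errors. Densities depend on the representation of the data, and an invertible reparametrization can turn the true density into any prescribed score. For a single distribution, there is therefore a representation in which density scoring fails completely, and another in which it is as good as any detector.

Yet a representation is rarely chosen for a single distribution. Pixels, pretrained features and generic background models [8,9] are reused across datasets. Methods are then judged by a table, in which each dataset serves in turn as the inlier distribution. Can one representation make the whole table fail? Can one representation make the whole table succeed?

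The closest earlier results concern one inlier distribution at a time. For a known pair of inlier and outlier distributions, the likelihood ratio is optimal [2,7]. Zhang et al. [5] show that any test is at chance level against some outlier distribution, which is chosen after the test. Fang et al. [10] prove impossibility results for detectors learned without outlier data. Caterini and Loaiza-Ganem [6] point out that the observed failures go in one direction only. It follows from their entropy decomposition that a perfect model can prefer another dataset *in mean log-density* only if that dataset has lower entropy. A comparison of means does not by itself constrain a ROC curve, and we will see that the corresponding ordering can fail for AUROCs.

In this work, we answer both questions, in every input dimension. Our contributions are as follows:

- We show in Sections 4.1 and 4.2 that the ROC curves of perfect models satisfy one inequality for each cycle of datasets and, up to closure, nothing else. This gives sharp guarantees that hold in every representation. The typicality test has no such guarantee (Section 4.3).
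- We build in Section 4.4 a finite family of easy detection problems on which both methods fail in *every* representation, even one chosen with full knowledge of the outlier distributions.
- We determine in Section 4.5 how much the best shared representation can lose against unrestricted detectors, with an asymptotically sharp constant. Section 5 draws the consequences for density ratio methods.

## 2. Density-Based Anomaly Detection with Several Distributions

### 2.1. Benchmarks: Problem Statement

Let $\mathcal X=(0,1)^D$ with $D\ge1$. A *benchmark* is a list of distributions $P_1,\dots,P_K$ on $\mathcal X$ with strictly positive measurable densities $p_1,\dots,p_K$. The first $k\le K$ are the inlier distributions, and the others only serve as outliers. We write $P(h)=\int h\,dP$, and $X_j\sim P_j$ denote independent samples.

A *detector* is a measurable function $\phi:\mathcal X\to[0,1]$, the probability of accepting a point as an inlier. Detectors $\phi_1,\dots,\phi_k$ *have errors* $(\alpha,\beta)$ if
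$$P_i(1-\phi_i)\le\alpha\quad\text{and}\quad P_j(\phi_i)\le\beta\qquad\text{for all } i\le k,\ j\le K,\ j\ne i.$$
Thus $\alpha$ bounds the false alarm rates and $\beta$ bounds the miss rates. For $K=k$, this is the criterion used for identification codes [11].

### 2.2. Density Scoring Method

Let $s_i(x)>0$ be the density that the perfect model of $P_i$ assigns to $x$ in the representation in use. A *density scoring detector* equals $1$ on $\{s_i>\lambda\}$, equals $0$ on $\{s_i<\lambda\}$, and is constant on $\{s_i=\lambda\}$. Each model may choose its own threshold $\lambda\in[0,\infty]$.

These detectors are totally ordered. For each $t\in[0,1]$, exactly one of them, up to null sets, accepts a fraction $t$ of $P_i$. We call it $\phi_{i,t}$. The ROC curve of model $i$ against dataset $j$ is described by the *miss curve*
$$M_{ij}(t)=P_j(\phi_{i,t}).$$
This is an increasing homeomorphism of $[0,1]$, because $P_i$ and $P_j$ have the same null sets. The area under the ROC curve (AUROC) is
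$$A_{ij}=\Pr\big(s_i(X_i)>s_i(X_j)\big)+\tfrac12\Pr\big(s_i(X_i)=s_i(X_j)\big)=1-\int_0^1M_{ij}(t)\,dt .$$
All tables are indexed by the pairs $i\neq j$ in $\{1,\dots,k\}$.

### 2.3. Typicality Test Method

The one-sample typicality test [4] accepts $x$ when $|\log s_i(x)+H_i|\le\epsilon$, where $H_i=-P_i(\log s_i)$ is the entropy. It is an instance of a *band detector*, by which we mean a difference $\phi_{i,t}-\phi_{i,t'}$ with $t'\le t$. Density scoring is the case $t'=0$, so a negative result for band detectors covers both methods.

## 3. The Role of a Shared Reparametrization

A *reparametrization* is a $C^1$ diffeomorphism $f$ from $\mathcal X$ onto an open subset of $\mathbb R^D$. If $J_f$ is the absolute value of its Jacobian determinant, the scores in the new representation are
$$s_i=p_i/J_f,\qquad i=1,\dots,k .$$
The common denominator is essentially arbitrary. This is the construction of [1, Proposition 1], which we record in the form we need.

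**Lemma 1.** *For every bounded smooth $u$, there is a smooth reparametrization with $J_f=e^u$. Hence every measurable $m:\mathcal X\to(0,\infty)$ is an almost everywhere limit of such Jacobians.*

*Proof.* Take $f(x)=\big(x_{<D},\int_0^{x_D}e^{u(x_{<D},y)}dy\big)$. For the second claim, approximate $\log m$ almost everywhere by bounded smooth functions. ∎

Choosing a shared representation thus amounts to choosing a shared *background* $m$ and scoring by $p_i/m$. Whenever we prove a statement for all reparametrizations, we only use that $J_f$ is positive and measurable. The statement therefore holds for all shared backgrounds too.

There are now $k$ scores but only one free function, which leads to our question.

**Question.** *How badly, and how well, can perfect density models perform on a benchmark when they share a representation?*

## 4. Leveraging the Common Jacobian

### 4.1. Cycles

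We start with the limits on failure. Suppose that model $i$ accepts 95% of $P_j$ when it is tuned to accept 20% of its own data. Then $P_j$ fits in a small volume, and no set of that volume holds more than 20% of $P_i$. So model $j$, tuned to accept 95% of its own data, accepts at most 20% of $P_i$. The volumes depend on the representation, but the conclusion does not. We find that this argument, chained around cycles, accounts for all the constraints.

**Proposition 1.** *For every benchmark, every reparametrization and all distinct indices $i_1,\dots,i_n\le k$ with $n\ge2$,*
$$M_{i_ni_1}\circ M_{i_{n-1}i_n}\circ\dots\circ M_{i_1i_2}(t)\le t\qquad\text{for all }t\in[0,1].\tag{1}$$
*Conversely, every table of increasing homeomorphisms of $[0,1]$ satisfying (1) is a uniform limit of tables of miss curves of perfect models sharing a representation.*

*Proof.* Let $\mu=J_f\,dx$, and let $V_i(t)=\mu(\phi_{i,t})$ be the mass-volume curve of model $i$ [12]. It is finite for $t<1$, since the threshold is then positive, and it is strictly increasing.

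Every detector $\phi$ satisfies the Neyman–Pearson inequality $V_j(P_j(\phi))\le\mu(\phi)$. Indeed, suppose that $t=P_j(\phi)\in(0,1)$ and $\mu(\phi)<\infty$, the other cases being trivial. It then suffices to integrate $(\phi_{j,t}-\phi)(p_j-\lambda J_f)\ge0$, where $\lambda$ is the threshold of $\phi_{j,t}$.

Taking $\phi=\phi_{i,t}$ gives
$$V_j\big(M_{ij}(t)\big)\le V_i(t).\tag{2}$$
Chaining (2) around the cycle gives (1), since $V_{i_1}$ is strictly increasing.

The converse is proved in Appendix A. We recover mass-volume curves from (1) by maximizing over paths, as in Rockafellar's theorem on cyclic monotonicity [13], and then build densities around them. ∎

By (2), at each level $t$, the model with the smallest $V_i(t)$ does at least as well as chance against every other inlier distribution.

### 4.2. Nontransitive Dice

Benchmarks usually report AUROCs only. We describe their possible values through a game in which each player rolls a die and the lower roll wins. A *dice table* is a limit of tables $B_{ij}=\Pr(W_i<W_j)$, where $W_1,\dots,W_k$ are independent real random variables without atoms.

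**Proposition 2.** *A table $A$ with entries in $[0,1]$ is a limit of AUROC tables of perfect models sharing a representation if and only if $A\ge B$ entrywise for some dice table $B$.*

*Proof.* Given perfect models, let $W_i=V_i(U_i)$ with $U_1,\dots,U_k$ independent and uniform on $(0,1)$. These variables have no atoms. If $U_j<M_{ij}(U_i)$, then $W_j<W_i$ by (2). Hence $1-A_{ij}\le\Pr(W_j<W_i)$, that is, $A_{ij}\ge B_{ij}$. This passes to limits because the set of dice tables is compact.

For the converse, apply a common increasing map to the dice and mix each law with a little of the uniform law. Up to a small change in $B$, we may then assume that the distribution function $G_i$ of $W_i$ is an increasing homeomorphism of $[0,1]$. Set
$$M_{ij}(t)=\big(G_j(G_i^{-1}(t))\big)^{\gamma_{ij}},\qquad\gamma_{ij}\ge1 .$$
When all exponents equal $1$, (1) is an equality and $1-\int M_{ij}=B_{ij}$. Increasing $\gamma_{ij}$ lowers $M_{ij}$, which preserves (1), and moves $1-\int M_{ij}$ continuously through $[B_{ij},1)$. Proposition 1 concludes the proof. ∎

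Since $B_{ij}+B_{ji}=1$, any two perfect models satisfy, in any representation,
$$A_{ij}+A_{ji}\ge1.\tag{3}$$
The average of an AUROC table is therefore never below chance.

Longer cycles are governed by the Steinhaus–Trybuła paradox [14,15]. For $n\ge3$ independent variables indexed cyclically, the largest possible value of $\min_l\Pr(W_{l+1}<W_l)$ is $1-1/(4\cos^2\frac{\pi}{n+2})$; see [16, Equation (1.7)] and the references there. By Proposition 2, every cycle of $n$ datasets contains a step with
$$A_{i_li_{l+1}}\ \ge\ \frac1{4\cos^2\frac{\pi}{n+2}}\ >\ \frac14,$$
and the first bound is optimal for every $n$.

Thus failures with AUROC at most $1/4$ never form a cycle, and can always be explained by ranking the datasets from complex to simple. No larger constant has this property. For instance, three perfect models can each have an AUROC arbitrarily close to $(3-\sqrt5)/2\approx0.382$ against the next one, which no ordering by entropy can explain.

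For well separated datasets, reparametrization alone reaches these worst cases. Suppose that $P_i(E_i)\ge1-\delta$ for a partition $E_1,\dots,E_k$ of $\mathcal X$. Choose $g$ whose law under $P_i(\cdot\mid E_i)$ is that of $W_i$. By Lemma 1, choose $f_N$ with $N^{-1}\log J_{f_N}\to g$ in measure. Then $-N^{-1}\log s_i\to g$ in measure for every $i$. So $A_{ij}$ tends to $\Pr(g(X_i)<g(X_j))$, which is within $2\delta$ of $B_{ij}$.

### 4.3. Simultaneous Failure of Typicality

The typicality test was designed to repair density scoring. It does so at the price of the guarantee (3).

**Proposition 3.** *For every $k\ge2$ and $\epsilon>0$, there are a benchmark and a reparametrization such that, for all $i\ne j$, model $i$ finds $X_j$ strictly more typical than $X_i$ with probability at least $1-\epsilon$.*

*Proof.* Cut $\mathcal X$ into slabs $E_0,\dots,E_k$ of equal volume. Let $p_i=c$ on $E_i$ and $p_i=c\eta$ elsewhere, where $0<\eta<1$ and $c$ normalizes. Let $J_f=e^{Nu}$, where $u\ge0$ is a nonzero smooth bump supported inside $E_0$.

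The quantity $-H_i=P_i(\log p_i)-NP_i(u)$ does not depend on $i$, and exceeds $\log(c\eta)$ at $N=0$. Choose $N$ so that it equals $\log(c\eta)$. Then $|\log s_i+H_i|$ vanishes on $E_j$ for $j\notin\{0,i\}$ and equals $\log(1/\eta)$ on $E_i$. The probability in question is at least $(1+k\eta)^{-2}$, which tends to $1$ as $\eta\to0$. ∎

### 4.4. A Benchmark without a Good Representation

We now choose the representation in favor of the models, knowing the whole benchmark. For $k=1$, Lemma 1 lets density scoring imitate any inlier set. This breaks down completely for large $k$.

**Proposition 4.** *For every $\epsilon>0$, there is a benchmark with $K=k$ that admits detectors with errors $(\epsilon,\epsilon)$ and has the following property. For every reparametrization, there are $i\ne j$ such that every band detector $\phi$ of model $i$ satisfies $|P_i(\phi)-P_j(\phi)|\le\epsilon$.*

*Proof.* Let $q$ be a large prime and $n=\lceil\sqrt q\rceil$. Cut $\mathcal X$ into $q^2$ cells of equal volume, labelled by $\mathbb F_q^2$. For each polynomial $\omega(\xi)=\omega_0+\omega_1\xi+\omega_2\xi^2+\omega_3\xi^3$ over $\mathbb F_q$ with $\omega_3\neq0$, consider the cells
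$$z_\tau=\big(\xi_\tau,\omega(\xi_\tau)\big),\qquad \xi_\tau=\omega_2+\omega_3\tau,\qquad\tau=1,\dots,q .$$
Their union $L_\omega$ is the graph of $\omega$. Let $L'_\omega$ be the union of the first $n$ of them. Let $P_\omega$ and $P'_\omega$ be uniform on $L_\omega$ and $L'_\omega$. The benchmark consists of all the $P_\omega$ and $P'_\omega$, each mixed with weight $1/q$ with the uniform distribution on $\mathcal X$.

Two distinct graphs share at most three cells. The inlier sets $L_\omega\setminus L'_\omega$ for $P_\omega$ and $L'_\omega$ for $P'_\omega$ therefore have all their error rates below $\max(n/q,3/n)+1/q$, which tends to $0$.

Now fix $f$. Let $\psi_r$ be the density scoring detector at level $r$ of the uniform distribution on $\mathcal X$, which thresholds $1/J_f$. The density of the mixed version of $P_\omega$ is constant on $L_\omega$. Each of its band detectors thus agrees almost everywhere on $L_\omega$ with some $\psi_r-\psi_{r'}$.

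Draw $\omega$ uniformly at random. For $\tau\ne\tau'$, the pair $(\xi_\tau,\xi_{\tau'})$ is uniform among pairs of distinct elements. Given $(\omega_2,\omega_3)$, the values $\omega(\xi_\tau)$ and $\omega(\xi_{\tau'})$ are independent and uniform. So the averages of $\psi_r$ on $z_\tau$ and on $z_{\tau'}$ have mean $r$ and variance at most $1/4$. Their covariance is that of two column averages sampled without replacement, which is nonpositive. Hence
$$\mathbb E\big(P_\omega(\psi_r)-r\big)^2\le\frac1{4q},\qquad\mathbb E\big(P'_\omega(\psi_r)-r\big)^2\le\frac1{4n}.$$

Any nondecreasing $F:[0,1]\to[0,1]$ satisfies $\sup_r|F(r)-r|^3\le3\int_0^1(F(r)-r)^2dr$. Integrating in $r$, we find an $\omega$ for which $P_\omega(\psi_r)$ and $P'_\omega(\psi_r)$ are both within $(2/n)^{1/3}$ of $r$, for all $r$. For this $\omega$, every band detector satisfies $|P_\omega(\phi)-P'_\omega(\phi)|\le4(2/n)^{1/3}$. Mixing with the uniform distribution only reduces this difference. ∎

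In particular, the whole ROC curve of this pair lies within $\epsilon$ of the diagonal. In contrast with [5], the outlier distributions are fixed first, and there is a test that detects all of them.

### 4.5. The Cost of Sharing

The previous example uses many distributions. We now show that this is necessary, by bounding the loss in terms of $k$ alone. The number of additional outlier distributions plays no role.

**Proposition 5.** *Suppose that a benchmark admits detectors with errors $(\alpha,\beta)$, where $\alpha,\beta>0$. If $a>2$ and*
$$(a-2)(b-1)\ge k/4,$$
*then there is a smooth reparametrization in which density scoring achieves errors $(a\alpha,b\beta)$.*

*Proof.* See Appendix B. Where many of the given detectors accept a point, we let every model accept it, since no distribution puts much mass there. Elsewhere, we set the Jacobian just high enough to exclude every model that should reject the point. A fixed point argument then spreads the resulting false alarms evenly among the models. ∎

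**Proposition 6.** *For all $k\ge3$ and $b\ge1$, there is a benchmark with $K=k$ that admits detectors with errors $(\alpha,\beta)$, where $\alpha,\beta>0$ can be taken arbitrarily small, and has the following property. If density scoring achieves errors $(a\alpha,b\beta)$ in some representation, then*
$$ab\ \ge\ k\Big(\frac14-4\,(b/k)^{1/3}\Big).$$
*The same holds for band detectors with $1/8$ in place of $1/4$.*

*Moreover, for all large $k$, there is a benchmark that admits detectors with errors $(\delta,\delta)$, where $\delta>0$ can be taken arbitrarily small, on which band detectors cannot achieve errors $(\sqrt k\,\delta/10,\sqrt k\,\delta/10)$ in any representation.*

*Proof.* See Appendix C. Each distribution contaminates a small part of the main region of every other one, and the whole main region of one neighbor. A model must reject much of its neighbor's region. Models with stricter thresholds have the same density on their own parts of that region, so they reject those points too. ∎

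The frontier is therefore $ab=(1+o(1))\,k/4$ throughout the range $1\ll b\ll k$. When the two errors are equal, the best representation multiplies them by at most $2+\sqrt k/2$, and the order $\sqrt k$ is attained.

### 4.6. Practical Consequences for Anomaly Detection

Observed failures have been attributed both to the representation [1] and to misestimation [5]. A single AUROC cannot separate these explanations, but a table can rule out the first as a complete account.

Suppose that the learned models have positive normalized densities and lie at total variation distances $d_i$ from the data. They are perfect models of themselves. Evaluating them on the true data changes $A_{ij}$ by at most $d_i+d_j$. The measured table $\hat A$ thus satisfies $\hat A_{ij}\ge B_{ij}-d_i-d_j$ for some dice table $B$, and in particular
$$d_i+d_j\ \ge\ \tfrac12\big(1-\hat A_{ij}-\hat A_{ji}\big).$$
A violation of (3) therefore certifies an estimation error, whatever the representation.

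Table 1 applies this check to published results. Every sum exceeds 100%, and the last row is within 1.5 points of the bound. This does not show that these models are accurate. It shows that the one-sided pattern of their failures is one that perfect models must also follow.

**Table 1.** The sums $\hat A_{ij}+\hat A_{ji}$, in percent, from the AUROCs in [8, Table 1].

| Datasets $i$, $j$ | Glow | PixelCNN++ | Glow with PNG background |
|---|---|---|---|
| SVHN, CIFAR-10 | 98.3 + 8.8 | 97.9 + 12.6 | 74.4 + 75.4 |
| SVHN, CIFAR-100 | 97.9 + 10.3 | 97.4 + 13.7 | 79.5 + 68.4 |
| CIFAR-10, CIFAR-100 | 51.7 + 49.2 | 51.7 + 49.1 | 57.3 + 44.1 |

## 5. Promising Avenues for Shared Backgrounds

Density ratios are put forward in [1] as a transparent way to state prior knowledge. Propositions 4 and 6 limit any such method that reuses one background, such as a compressor [9] or a model of a large generic dataset [8].

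Within this class, pooling the data is a good choice when $K$ is comparable to $k$. Let $\ell_i=\sum_{j\ne i}p_j/p_i$. Accepting when $\ell_i<\lambda$ is density scoring with the background $\sum_jp_j$. If detectors $\psi_i$ have errors $(\alpha,\beta)$, then splitting each integral according to $1=\psi_i+(1-\psi_i)$ gives
$$P_i(\ell_i\ge\lambda)\le\alpha+(K-1)\beta/\lambda,\qquad P_j(\ell_i<\lambda)\le\beta+\lambda\alpha .$$
So the pooled background achieves $(a-1)(b-1)=K-1$.

We can also replace $\lambda$ by $\lambda U$, with $U$ uniform on $(0,1)$. The acceptance probability $\theta=(1-\ell_i/\lambda)_+$ then satisfies $1-\theta\le\ell_i/\lambda$ and $\theta\ell_i\le\lambda/4$, and the product improves to $(K-1)/4$. Unlike Proposition 5, these bounds degrade as outlier distributions are added.

To go further, one must share less. With $r$ representations, we can split the models into groups and apply Proposition 5 to each, which replaces $k$ by $\lceil k/r\rceil$. The first lower bound of Proposition 6 applies to the largest group (see the end of Appendix C). Keeping both $a$ and $b$ bounded on all benchmarks therefore requires a number of representations proportional to $k$. This is an argument for backgrounds that depend on the inlier distribution, as in [17].

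## 6. Discussion and Limitations

For one distribution, a change of representation can make density scoring arbitrarily bad or as good as any detector. We have shown that neither statement survives when the representation is shared.

Propositions 1 and 2 describe the closure of the attainable tables as the benchmark varies. They do not describe all the tables attainable from one fixed benchmark. Proposition 6 leaves a factor of two open for band detectors, and we have not determined the constant in front of $\sqrt k$ when $\alpha=\beta$.

Our negative examples concern the worst pair of a constructed benchmark, and natural datasets may be far more forgiving. They also do not cover non-invertible features, tests on batches of samples, or detectors that use arbitrary functions of the density, as in [18].

## 7. Broader Impact

Average AUROC is a common summary of a benchmark. For perfect density scoring, an average of at least one half over all ordered pairs is automatic, and is compatible with half of the pairs failing almost completely. Reporting each pair in both directions is more informative. Likewise, a representation validated for one inlier distribution should not be assumed safe for another, since there may be no representation that suits all its intended uses.

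## Appendix A. Proof of the Converse in Proposition 1

Let $(M_{ij})$ satisfy (1), and set $M_{ii}=\mathrm{id}$. Let $G_1=\mathrm{id}$. For $j\neq1$, let $G_j$ be the pointwise maximum of the compositions of the $M$'s along all paths from $1$ to $j$ without repeated indices. As a finite maximum of increasing homeomorphisms of $[0,1]$, each $G_j$ is one too.

Appending $j$ to a path from $1$ to $i$ either gives such a path to $j$ or closes a cycle at $j$. By (1), deleting that cycle can only increase the composition. Hence
$$M_{ij}\circ G_i\le G_j\qquad\text{for all }i,j.\tag{A1}$$

Cut $\mathcal X$ along $x_1$ into equal slabs $E_1,\dots,E_k$, and let $y=kx_1-(j-1)$ on $E_j$. Define
$$g_i=(M_{ij}\circ G_i)^{-1}(y)\quad\text{and}\quad g=g_j\qquad\text{on }E_j.$$
Under the uniform distribution on $E_j$, the function $g_i$ has distribution function $M_{ij}\circ G_i$. By (A1), $g_i\ge g$.

For $N\ge1$, let $p_i$ be proportional to $1$ on $E_i$ and to $N^{-1}e^{-N(g_i-g)}$ elsewhere. As $N\to\infty$, $P_i$ converges in total variation to the uniform distribution on $E_i$. By Lemma 1, choose $f_N$ with $N^{-1}\log J_{f_N}\to g$ in measure. Then $-N^{-1}\log s_i\to g_i$ in measure.

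The distribution function of $-N^{-1}\log s_i(X_j)$ therefore converges to $M_{ij}\circ G_i$, extended by $0$ and $1$ outside $[0,1]$. The convergence is uniform because the limit is continuous. The detector $\phi_{i,t}$ thresholds $-N^{-1}\log s_i$ at some value $v$. Uniformly in $t$, we thus have
$$t=G_i(v)+o(1),\qquad P_j(\phi_{i,t})=M_{ij}(G_i(v))+o(1)=M_{ij}(t)+o(1).\qquad∎$$

## Appendix B. Proof of Proposition 5

We use two classical results.

- *Purification* [19]. Given finitely many integrable functions $h$ on $\mathcal X$ and a measurable $\theta:\mathcal X\to[0,1]$, there is a set $T$ with $\int_Th=\int\theta h$ for each of them.
- *The Knaster–Kuratowski–Mazurkiewicz lemma for open sets* [20]. Let $\Delta=\{w\in[0,1]^k:\sum_iw_i=1\}$. If relatively open sets $O_i\subset\{w\in\Delta:w_i>0\}$, $i=1,\dots,k$, cover $\Delta$, then they have a common point.

By purification, we may assume that the given detectors are indicators of sets $\mathcal X_1,\dots,\mathcal X_k$. Let $N(x)$ be the number of these sets that contain $x$. By hypothesis, we can fix $c\in(2,a)$ with $\frac{k-1}{4(c-2)}<b-1$.

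**Step 1: setting aside the crowded points.** Let $\theta=\min\big(1,\frac c{N+1}\big)$. Where $\theta<1$ we have $N\ge2$, and the inequality $1-1/y\le y/4$ for $y>0$ gives
$$1-\theta=\frac{N+1-c}{N+1}\le1-\frac{c-2}{N-1}\le\frac{N-1}{4(c-2)} .$$
The function $(N-1)_+$ is at most the sum of any $k-1$ of the indicators $1_{\mathcal X_i}$. Omitting the index $j$ when $j\le k$, we get $P_j((N-1)_+)\le(k-1)\beta$ for all $j\le K$.

Apply purification to $\theta$, with the functions $p_j$ for $j\le K$ and $(N+1)1_{\mathcal X\setminus\mathcal X_l}\,p_l$ for $l\le k$. We obtain a set $T$ with
$$P_j(\mathcal X\setminus T)<(b-1)\beta,\qquad\int_{T\setminus\mathcal X_l}(N+1)\,p_l\le c\alpha.\tag{B1}$$

**Step 2: a weighted bound on false alarms.** For $w\in\Delta$, let
$$r_w(x)=\max\{w_lp_l(x):l\le k,\ x\notin\mathcal X_l\},\qquad R_i(w)=\{x\in T:\ w_ip_i(x)\le r_w(x)\},$$
where $\max\varnothing=0$. The set $R_i(w)$ will be the rejection region of model $i$. It contains $T\setminus\mathcal X_i$, so (B1) gives
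$$P_j\big(\mathcal X\setminus R_i(w)\big)\le P_j(\mathcal X_i)+P_j(\mathcal X\setminus T)<b\beta\qquad\text{for }j\ne i.\tag{B2}$$

Fix $x\in T$ and consider $\sum_iw_ip_i(x)1_{R_i(w)}(x)$. Each of the $N(x)$ indices with $x\in\mathcal X_i$ contributes at most $r_w(x)$. The whole sum is therefore at most $(N(x)+1)\sum_{l:\,x\notin\mathcal X_l}w_lp_l(x)$. Integrating over $T$ and using (B1),
$$\sum_iw_i\,P_i(R_i(w))\le c\alpha.\tag{B3}$$

**Step 3: balancing the thresholds.** Let $O_i=\{w\in\Delta:w_i>0,\ P_i(R_i(w))<a\alpha\}$. By (B3), these sets cover $\Delta$.

For each $x$, the condition $x\in R_i(w)$ is closed in $w$. By Fatou's lemma, $w\mapsto P_i(R_i(w))$ is upper semicontinuous, so $O_i$ is open. Hence some $w$ belongs to every $O_i$. We fix this $w$, whose coordinates are all positive.

**Step 4: the reparametrization.** Let $m_\eta=r_w1_T+\eta$. As $\eta\downarrow0$, the sets $\{w_ip_i>m_\eta\}$ increase to $\mathcal X\setminus R_i(w)$. By Step 3 and (B2), for small $\eta$ their false alarm rates are strictly below $a\alpha$ and their miss rates are strictly below $b\beta$.

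For all but countably many $\eta$, the sets $\{w_ip_i=m_\eta\}$ are null. Fix a small $\eta$ with this property, and take $J_{f_n}\to m_\eta$ almost everywhere by Lemma 1. By dominated convergence, the inlier sets $\{p_i/J_{f_n}>1/w_i\}$ have errors $(a\alpha,b\beta)$ for large $n$. ∎

## Appendix C. Proof of Proposition 6

**The benchmark.** Indices are taken modulo $k$. Cut $\mathcal X$ into $2k$ cells $E_j,E'_j$ of equal volume. Let $\nu_j$, $\nu'_j$ and $\nu$ be the uniform distributions on $E_j$, $E'_j$ and $\mathcal X$.

Fix $\rho,\gamma,\zeta\in(0,1)$ such that $\kappa=1-\gamma(1+(k-1)\rho)>0$. Choose sets $S_1,\dots,S_k\subset\bigcup_jE_j$ that, under each $\nu_j$, are independent events of probability $\rho$. Define
$$P_i=(1-\zeta)\,\nu'_i+\zeta\Big(\kappa\,\nu_i+\gamma\,\nu_{i+1}+\gamma\sum_{j\ne i,\,i+1}1_{S_i}\,\nu_j+\gamma\rho\,\nu\Big).$$

Consider the inlier sets $E'_i\cup E_i\cup S_i$. The false alarm rate is at most $\zeta(\gamma(1-\rho)+\gamma\rho)=\zeta\gamma$. For $j\ne i$, the term in $\nu$ contributes at most $\zeta\gamma\rho$ to the miss rate. The other terms of $P_j$ put mass at most $\zeta\rho$ on $S_i$, at most $\zeta\gamma(1-\rho)$ on $E_i\setminus S_i$, and none on $E'_i$. These detectors thus have errors
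$$(\alpha,\beta)=\big(\zeta\gamma,\ \zeta(\rho+\gamma)\big),$$
which are as small as we like since $\zeta$ is free.

**The lower bound.** Suppose that in some representation, detectors $\phi_l$ have errors $(\zeta\alpha',\zeta\beta')$. Let $\sigma=1$ if they are density scoring detectors and $\sigma=2$ if they are band detectors. With $z=(k\rho)^{-1/3}$, we claim that
$$\alpha'\ \ge\ k\rho\gamma\Big(\frac{1-\beta'/\kappa}{\sigma}-5z\Big).\tag{C1}$$
We may assume that $z<1/5$, since otherwise there is nothing to prove.

Since $P_{l+1}\ge\zeta\kappa\nu_{l+1}$, we have $\nu_{l+1}(1-\phi_l)\ge1-\beta'/\kappa$ for every $l$. The function $1-\phi_l$ is a sum of $\sigma$ terms, one rejecting low scores and possibly one rejecting high scores. For one of these sides, write the term as $\chi_l(s_l)$ and set $\tau_l=\nu_{l+1}(\chi_l(s_l))$. We choose the side, the same for all $l$, so that
$$\bar\tau=\frac1k\sum_l\tau_l\ \ge\ \frac{1-\beta'/\kappa}{\sigma}.$$

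The $\chi_l$ are threshold functions facing the same way, so they are totally ordered pointwise. Let $I$ index the $n=\lceil kz\rceil$ largest of them. Call $l$ *free* if neither $l$ nor $l+1$ belongs to $I$. At most $2n$ indices are not free.

Let $i\in I$ and let $l$ be free. On $S_i\cap E_{l+1}$ we have $p_i=p_l$. Since the representation is shared, $s_i=s_l$ there, and so
$$1-\phi_i\ge\chi_i(s_i)\ge\chi_l(s_l)\qquad\text{on }S_i\cap E_{l+1}.$$
Let $Y=\sum_{i\in I}1_{S_i}$. Summing the false alarm rates over $I$ gives
$$n\alpha'\ \ge\ \gamma\sum_{l\text{ free}}\nu_{l+1}\big(Y\chi_l(s_l)\big).$$

Under $\nu_{l+1}$, $Y$ is binomial with parameters $(n,\rho)$, and $\chi_l(s_l)$ has variance at most $1/4$. By the Cauchy–Schwarz inequality, each summand is at least $n\rho\tau_l-\frac12\sqrt{n\rho}$. Hence
$$\alpha'\ \ge\ k\rho\gamma\Big(\bar\tau-\frac{2n}k-\frac1{2\sqrt{n\rho}}\Big).$$
As $kz\ge1$, we have $n\le2kz$. Also $n\rho\ge z^{-2}$. This proves (C1).

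**Choice of parameters.** For the first statement, take $\rho=1/(2b)$, so that $\alpha'=a\gamma$ and $\beta'=\frac12+b\gamma$. Take $\gamma$ so small that $\beta'/\kappa\le\frac12+z$. Then (C1) gives
$$ab\ge k\Big(\frac1{4\sigma}-3z\Big),\qquad 3z=3(2b/k)^{1/3}\le4(b/k)^{1/3}.$$

For the second statement, take $\rho=\gamma=1/(2\sqrt k)$ and $\delta=\zeta/\sqrt k$. Errors $(\sqrt k\,\delta/10,\sqrt k\,\delta/10)$ correspond to $\alpha'=\beta'=1/10$. As $k\to\infty$, we have $\kappa\to3/4$ and $z\to0$. With $\sigma=2$, the right side of (C1) tends to $13/120>1/10$, a contradiction. ∎

If only $k'$ of the models share a representation, let $l$ and $I$ range over those models. The same proof gives (C1), and hence the first statement, with $k'$ in place of $k$ and $z=(k'\rho)^{-1/3}$.

## References

1. Le Lan, C.; Dinh, L. Perfect density models cannot guarantee anomaly detection. *Entropy* **2021**, 23, 1690.
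2. Bishop, C.M. Novelty detection and neural network validation. *IEE Proc. Vis. Image Signal Process.* **1994**, 141, 217–222.
3. Nalisnick, E.; Matsukawa, A.; Teh, Y.W.; Gorur, D.; Lakshminarayanan, B. Do deep generative models know what they don't know? *ICLR*, 2019.
4. Nalisnick, E.; Matsukawa, A.; Teh, Y.W.; Lakshminarayanan, B. Detecting out-of-distribution inputs to deep generative models using typicality. arXiv:1906.02994.
5. Zhang, L.; Goldstein, M.; Ranganath, R. Understanding failures in out-of-distribution detection with deep generative models. *ICML*, 2021.
6. Caterini, A.L.; Loaiza-Ganem, G. Entropic issues in likelihood-based OOD detection. arXiv:2109.10794.
7. Zhang, A.; Wischik, D. Falsehoods that ML researchers believe about OOD detection. arXiv:2210.12767.
8. Schirrmeister, R.T.; Zhou, Y.; Ball, T.; Zhang, D. Understanding anomaly detection with deep invertible networks through hierarchies of distributions and features. *NeurIPS*, 2020; arXiv:2006.10848.
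9. Serrà, J.; Álvarez, D.; Gómez, V.; Slizovskaia, O.; Núñez, J.F.; Luque, J. Input complexity and out-of-distribution detection with likelihood-based generative models. *ICLR*, 2020.
10. Fang, Z.; Li, Y.; Liu, F.; Han, B.; Lu, J. On the learnability of out-of-distribution detection. arXiv:2404.04865.
11. Ahlswede, R.; Dueck, G. Identification via channels. *IEEE Trans. Inf. Theory* **1989**, 35, 15–29.
12. Clémençon, S.; Thomas, A. Mass volume curves and anomaly ranking. arXiv:1705.01305.
13. Rockafellar, R.T. Characterization of the subdifferentials of convex functions. *Pac. J. Math.* **1966**, 17, 497–510.
14. Steinhaus, H.; Trybuła, S. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.* **1959**, 7, 67–69.
15. Usiskin, Z. Max-min probabilities in the voting paradox. *Ann. Math. Stat.* **1964**, 35, 857–862.
16. Vuksanovic, P.; Hildebrand, A.J. On cyclic and nontransitive probabilities. arXiv:2012.05198.
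17. Ren, J.; et al. Likelihood ratios for out-of-distribution detection. *NeurIPS*, 2019.
18. Morningstar, W.R.; et al. Density of states estimation for out-of-distribution detection. arXiv:2006.09273.
19. Dvoretzky, A.; Wald, A.; Wolfowitz, J. Relations among certain ranges of vector measures. *Pac. J. Math.* **1951**, 1, 59–74.
20. Kim, W.K. Some applications of the Kakutani fixed point theorem. *J. Math. Anal. Appl.* **1987**, 121, 119–122.
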